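# Online Multi-kernel Learning with k Vectors per Kernel: A Tight Trade-off between Storage and Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

The OM-2 algorithm keeps one vector for each of $F$ kernels. It makes $O(D\ln F)$ mistakes on data separated with unit margin by a classifier of squared group norm $D$. We ask what is gained by keeping $k$ vectors per kernel. We consider deterministic learners that access the feature spaces through inner products and linear combinations. If the target uses at most $s\ge2$ kernels and $1\le k\le D$, we prove that the optimal number of mistakes is

$$\Theta\Big(D\Big(1+\frac rk\ln\frac Fr\Big)\Big),\qquad r=\min\{s,k\}.$$

In particular, no choice of regularizer or step size removes the factor $\ln F$, even when only two kernels are useful. For large $D$, removing it takes $\Theta(s\ln(eF/s))$ vectors per kernel. The upper bound holds for any number of classes and extends to non-separable data.

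## 1. Introduction

Online algorithms for Multi Kernel Learning (MKL) usually compress the past into one vector per kernel. The OM-2 algorithm of Jie, Orabona, Fornoni, Caputo and Cesa-Bianchi [8] goes further: it expands all these vectors over the examples with the same coefficients. On separable data its mistake bound is $O(D\ln F)$, where $D$ is the squared $(2,1)$ group norm of the target. The authors of [8] interpret the logarithm as the cost of not knowing the right kernel.

There is reason to suspect a different cause. If one kernel suffices, running a Perceptron per kernel and taking a weighted vote gives $O(D+\ln F)$ mistakes [9, 14]. If two kernels suffice, the same order is reached by voting over pairs. A direct implementation then needs either $F-1$ Perceptrons per kernel or all the mistaken examples in memory. This suggests that the product $D\ln F$ is the cost of summarizing the past so briefly. How does the mistake bound change when the summary holds $k$ vectors?

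Earlier work does not appear to address this question. The group norm analysis of [10] has the multiplicative logarithm, and the methods of [15, 19] also keep a constant number of vectors per kernel. Batch learning has both additive [24] and multiplicative [3] generalization bounds, with no constraint on storage. Budget algorithms for one kernel [4] or several [13] count stored examples, whereas one of our vectors may aggregate any number of them. Sketched second-order methods [12] keep $k$ vectors, but their gain depends on the spectrum of the data. Memory bounds for convex optimization [16, 17] count bits and are governed by the dimension, which is unrestricted here. The closest lower bound in spirit is that of Bhattacharjee and Mahajan [2]. They obtain a multiplicative logarithm, by eliminating experts in phases, for a learner that can memorize only a limited number of facts.

In this paper we determine the trade-off up to absolute constants. It depends strongly on sparsity. For a target using a bounded number of kernels, $k$ vectors turn $\ln F$ into $(\ln F)/k$. For a general target they only turn it into $\ln(F/k)$. Our algorithm shares its coefficients among the kernels, as OM-2 does. Our lower bound allows separate coefficients as soon as $s\ge2$, so sharing then costs at most a constant factor. The results concern mistakes and stored vectors, and we make no claim of computational efficiency.

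Section 2 defines the model, Section 3 presents the algorithm, and Section 4 gives the matching lower bound.

## 2. Preliminaries

**Multi-class classification.** The label set $\mathbb Y$ is finite and $|\mathbb Y|\ge2$. There are $F\ge2$ joint feature maps $\phi^j$ into Hilbert spaces, with $\|\phi^j(x,y)\|\le1$. As in [8], a bar denotes an $F$-tuple, such as $\bar\phi=(\phi^1,\dots,\phi^F)$ or $\bar u=(u^1,\dots,u^F)$.

**Loss function.** We write $M$ for the learner's number of mistakes. The cumulative hinge loss of $\bar u$ is

$$L(\bar u)=\sum_t\max_{y\ne y_t}\big|1-\bar u\cdot(\bar\phi(x_t,y_t)-\bar\phi(x_t,y))\big|_+ .$$

**Group norm.** The norm $\|\bar u\|_{2,p}$ is the $p$-norm of $(\|u^1\|,\dots,\|u^F\|)$. The class $\mathcal U(D,s)$ contains every $\bar u$ with $\|\bar u\|_{2,1}^2\le D$ and at most $s$ nonzero blocks.

### 2.1. Learners of Width k

A learner of *width* $k$ holds vectors $\theta_1^j,\dots,\theta_k^j$ for each kernel $j$, initially zero. Round $t$ proceeds as follows.

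1. For each $j$, the learner is given the Gram matrix of $\theta^j_1,\dots,\theta^j_k$ together with the vectors $\phi^j(x_t,y)$, $y\in\mathbb Y$.
2. It predicts a label and receives $y_t$.
3. It replaces $\theta^j_1,\dots,\theta^j_k$ by $k$ linear combinations of the vectors in step 1.

Predictions and coefficients may be arbitrary deterministic functions of everything observed so far, in all kernels. Time and scalar storage are free. The learner is *shared* if the coefficients in step 3 do not depend on $j$.

OM-2 is a shared learner of width 1 for every $p$. It remains one under any regularizer that depends on the block norms and any step size computed from the observed inner products. Momentum, averaging and stored examples each add to the width. Algorithms that inspect individual coordinates are outside the model.

Throughout, $1\le s\le F$ and $1\le k\le D$, all implied constants are absolute, and

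$$r=\min\{s,k\},\qquad \Gamma=D\Big(1+\frac rk\ln\frac Fr\Big).$$

## 3. Algorithm

The algorithm works in *periods* of $nk$ mistakes, and adds each mistake to one of its $k$ vectors. At the end of a period, a useful kernel combination has a short weight vector that is positively correlated with almost all $k$ sums. If the updates had random signs and random destinations, this would have probability $e^{-\Omega(k)}$. The algorithm does at least as well as random play, so each period yields $\Omega(k)$ bits of evidence about the kernels.

A *state* consists of vectors $\theta_1,\dots,\theta_k$ in an infinite-dimensional Hilbert space and counts $n_1,\dots,n_k$. Adding $z$ at index $a$ means $\theta_a\leftarrow\theta_a+z$ and $n_a\leftarrow n_a+1$. A state is *complete* if $\sum_an_a=nk$. For constants $\delta,\varepsilon$ fixed below, a complete state is *flagged* if at least one of the following holds:

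- **(F1)** more than $\delta k/16$ indices have $n_a<n/2$;
- **(F2)** $\sum_a\|\theta_a\|^2/(n+n_a)>3k$;
- **(F3)** some $w$ with $\|w\|^2\le\varepsilon k/n$ has $w\cdot\theta_a\ge1$ for all but at most $\delta k/4$ indices.

On complete states let $P$ be the indicator of being flagged. On the other states define, by backward recursion,

$$P(S)=\max_{\|z\|\le1}\ \frac1{2k}\sum_{a=1}^k\sum_{\sigma=\pm1}P(S\text{ with }\sigma z\text{ added at }a).\tag{1}$$

The maximum exists because $P$ takes finitely many values. Using the value of random play as a potential is a standard device; see [22]. The estimate we need is the following.

**Lemma 1.** *There are absolute constants $\delta,\varepsilon\in(0,1)$ and $k_0\ge2/\varepsilon$ such that, for $k\ge k_0$ and $n\ge256/\delta$, the zero state has $P\le e^{-\varepsilon k}$.*

Let $\mathcal C_d$ be the set of $\mu\in\mathbb R^F_{\ge0}$ whose entries are multiples of $1/d$ and sum to at most 1. There are $\binom{F+d}{d}$ such *candidates*. The state $S_\mu$ of a candidate has vectors $(\sqrt{\mu_j}\,\theta_a^j)_{j\le F}$ and counts $n_a$. The potential is

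$$\Psi=\sum_{\mu\in\mathcal C_d}W_\mu P(S_\mu).$$

On round $t$ put $\bar z_{y,y'}=\frac12(\bar\phi(x_t,y)-\bar\phi(x_t,y'))$. Let $\Psi(y,y',a)$ be the value of $\Psi$ after adding $\bar z_{y,y'}$ at index $a$.

**Algorithm 1**

1. **Input:** $k,n,d$.
2. **Initialize:** $\bar\theta_a=0$ and $n_a=0$ for all $a$, and $W_\mu=1$ for all $\mu\in\mathcal C_d$.
3. **For** $t=1,2,\dots$
   - Predict $\hat y_t\in\operatorname{argmax}_y\min_{y'\ne y,\,a}\Psi(y,y',a)$ and receive $y_t$.
   - If $\hat y_t\ne y_t$, choose $y'\neq y_t$ and $a$ minimizing $\Psi(y_t,y',a)$, and add $\bar z_{y_t,y'}$ at $a$.
   - If $\sum_an_a=nk$, multiply $W_\mu$ by $e^{\varepsilon k}$ for every flagged $S_\mu$, then reset all $\bar\theta_a$ and $n_a$ to zero.

The rival label $y'$ need not be the predicted one. This freedom makes the bound independent of the number of classes.

**Theorem 1.** *Given $D,F,s,k$, there is a shared learner of width $k$ such that, for all feature maps, all sequences and all $\bar u\in\mathcal U(D,s)$,*

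$$M=O\big(\Gamma+L(\bar u)\big).$$

*Proof.* See Appendix A.1 for Lemma 1 and Appendix A.2 for the theorem. □

The learner is Algorithm 1 with suitable $n$ and $d$, except for small $k$, where OM-2 with updates on mistakes already attains the bound.

### 3.1. Implementation

By unitary invariance, $P$ depends only on the counts and the Gram matrix of the state. The Gram matrix of $S_\mu$ is $\sum_j\mu_jG^j$, where $G^j$ is that of $\theta_1^j,\dots,\theta_k^j$. Hence Algorithm 1 is a shared learner of width $k$. In dual form it holds $k$ coefficient vectors common to all kernels, much as the batch solver SILP [23] holds a list of cutting planes. We do not have a polynomial-time method for evaluating (1).

## 4. Lower Bound

**Theorem 2.** *For every $F$ and $\mathbb Y$ there are $F$ linear kernels with the following property. Consider any learner of width $k$, assumed shared if $s=1$. Then it makes $\Omega(\Gamma)$ mistakes on some sequence on which a member of $\mathcal U(D,s)$ has zero loss.*

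*Proof.* See Appendix A.3. □

For $s\ge2$, the hard sequence is one-dimensional in all kernels but one. In that kernel, each new example is a unit vector orthogonal to everything the learner has kept. The examples are in fact correlated, but only along directions that the learner has discarded.

The theorem also applies to the class-by-class block feature maps of [8] with two classes. A learner of width $k$ for those maps can be simulated with width $2k$ for the maps in the proof.

The optimal numbers of mistakes on separable data are therefore as follows, up to constants.

| Target | Separate coefficients | Shared coefficients |
|---|---|---|
| One kernel | $D+\ln F$ (known [9, 14]) | $D(1+(\ln F)/k)$ |
| Two kernels | $D(1+(\ln F)/k)$ | $D(1+(\ln F)/k)$ |
| Any number of kernels | $D\ln(2+F/k)$ | $D\ln(2+F/k)$ |

In particular, for general targets the $D\ln F$ bound of OM-2 remains optimal for all widths $k\le\min\{D,F^{0.99}\}$.

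**Corollary 1.** *Let $s\ge2$ and $D\ge k^*:=\lceil s\ln(eF/s)\rceil$. On sequences separable by $\mathcal U(D,s)$, width $k^*$ suffices for $O(D)$ mistakes. Conversely, a guarantee of $AD$ mistakes requires width at least $c_Ak^*$, where $c_A>0$ depends only on $A$.*

*Proof.* At $k=k^*$ we have $\Gamma\le2D$. For $k<k^*$, Theorem 2 forces $\frac rk\ln\frac Fr\le A'$ with $A'=O(A)$. If $k\ge s$, this gives $s\ln(eF/s)\le(A'+1)k$. If $k<s$, it gives $k\ge e^{-A'}F\ge e^{-A'}s\ln(eF/s)$. □

## 5. Conclusion

For deterministic learners that work with inner products, the multiplicative logarithm of online MKL is the cost of keeping few vectors. We determined how it decreases with their number, at every sparsity level. It remains open whether the trade-off can be attained in polynomial time, and whether randomization changes it.

## References

[1] I. Bárány and V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.*, 1981.

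[2] R. Bhattacharjee and G. Mahajan. Learning what to remember. arXiv:2201.03806, 2022.

[3] C. Cortes, M. Mohri, and A. Rostamizadeh. Generalization bounds for learning kernels. In *Proc. ICML*, 2010.

[4] O. Dekel, S. Shalev-Shwartz, and Y. Singer. The Forgetron: a kernel-based Perceptron on a budget. *SIAM J. Comput.*, 2008.

[5] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

[6] C. Gentile. The robustness of the p-norm algorithms. *Machine Learning*, 2003.

[7] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.*, 1984.

[8] L. Jie, F. Orabona, M. Fornoni, B. Caputo, and N. Cesa-Bianchi. OM-2: an online multi-class multi-kernel learning algorithm. Idiap-RR-06-2010, 2010.

[9] R. Jin, S. C. H. Hoi, and T. Yang. Online multiple kernel learning: algorithms and mistake bounds. In *Proc. ALT*, 2010.

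[10] S. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. arXiv:0910.0610.

[11] J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. In *Proc. NIPS*, 2002.

[12] H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford. Efficient second order online learning by sketching. In *Proc. NIPS*, 2016.

[13] J. Li and S. Liao. Learnability in online kernel selection with memory constraint via data-dependent regret analysis. arXiv:2407.00916, 2024.

[14] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Inform. Comput.*, 1994.

[15] A. Martins, M. Figueiredo, P. Aguiar, N. Smith, and E. Xing. Online multiple kernel learning for structured prediction. arXiv:1010.2770, 2010.

[16] A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. In *Proc. COLT*, 2022.

[17] M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.

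[18] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] F. Orabona, L. Jie, and B. Caputo. Multi kernel learning with online-batch optimization. *JMLR*, 2012.

[20] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[21] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1980–81.

[22] A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: from value to algorithms. In *Proc. NIPS*, 2012.

[23] S. Sonnenburg, G. Rätsch, C. Schäfer, and B. Schölkopf. Large scale multiple kernel learning. *JMLR*, 2006.

[24] N. Srebro and S. Ben-David. Learning bounds for support vector machines with learned kernels. In *Proc. COLT*, 2006.

## A. Appendix

### A.1. Proof of Lemma 1

Let $(\sigma_t,a_t)$, $t\le T$, be independent and uniform on $\{\pm1\}\times[k]$. A sequence is *predictable* if its $t$-th term depends only on the pairs before time $t$.

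We use Freedman's inequality [5]. If a martingale $Z_t$ starts at 0, has increments at most $R$, and has predictable quadratic variation $Q_t$, then

$$\Pr(\exists t:\ Z_t\ge x,\ Q_t\le v)\le e^{-x^2/(2v+2Rx)}.$$

We begin with a scalar statement, in which the steps may have very different sizes.

**Lemma 2.** *There are absolute constants $\delta,c\in(0,1)$ and $C$ with the following property. For predictable reals $h_t$, put $X_a=\sum_{t:a_t=a}\sigma_th_t$. Then*

$$\Pr\Big(\#\{a:X_a<1\}\le\delta k\ \text{ and }\ \sum_th_t^2\le4k^2\Big)\le C\ln(2k)\,e^{-ck}.$$

*Proof.* Let $\tau=\tanh^2$ and $f=\tanh^2-\tanh$. Write

$$\Delta_h\varphi(x)=\tfrac12\big(\varphi(x+h)+\varphi(x-h)\big)-\varphi(x).$$

Both functions and their first three derivatives are bounded, and $\tau(h)$ is comparable to $\min\{h^2,1\}$. So there is $C_0\ge1$ such that, for $\varphi\in\{\tau,f\}$,

$$|\Delta_h\varphi(x)|\le C_0\tau(h),\qquad(\varphi(x+h)-\varphi(x))^2\le C_0\tau(h),$$

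$$\Delta_hf(x)\ge\tau(h)\big(1-C_0|\tanh x|\big).$$

The last inequality holds because $\Delta_hf(0)=\tau(h)$, while $\Delta_hf$ and its derivative $\Delta_hf'$ are both $O(\tau(h))$. Fix $\beta>0$ with $C_0\sqrt{(4C_0+1)\beta}\le1/2$, and set $\delta=\beta/8$.

Let $X_{a,t}$ be the partial sums. For a scale $\lambda>0$ define

$$A_t=\sum_{i\le t}\tau(h_i/\lambda),\qquad U_t=\sum_a\tau(X_{a,t}/\lambda),\qquad Y_t=\sum_af(X_{a,t}/\lambda).$$

At step $t$ the drift of $U$ is at most $C_0\tau(h_t/\lambda)$. By Cauchy–Schwarz, the drift of $Y$ is at least $\tau(h_t/\lambda)(1-C_0\sqrt{U_{t-1}/k})$. The martingale parts of $U$ and $Y$ have bounded increments and predictable variation at most $C_0A_t$. By Freedman's inequality, except with probability $4e^{-ck}$, both stay within $\beta k/4$ of zero as long as $A_t\le4\beta k$. On this event,

$$A_T\le4\beta k\quad\Longrightarrow\quad \max_tU_t\le(4C_0+1)\beta k\le\frac k4\ \text{ and }\ Y_T\ge\frac{A_T}2-\frac{\beta k}4.\tag{2}$$

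By a union bound, except with probability $C\ln(2k)e^{-ck}$, (2) holds for all $\lambda\in\{1,2,4,\dots\}$ up to $2\sqrt{k/\beta}$.

Suppose this happens and $\sum h_t^2\le4k^2$. Let $\lambda\in\{1,2,4,\dots\}$ be the least scale with $A_T\le4\beta k$.

If $\lambda=1$, then $U_T\le k/4$. Since $\tau(1)>1/2$, more than $k/2$ indices have $X_a<1$.

If $\lambda>1$, minimality gives $4\beta k<\sum_t\tau(2h_t/\lambda)\le16k^2/\lambda^2$, so $\lambda$ is in the range of the union bound. Since $\tau(2x)\le4\tau(x)$, it also gives $A_T>\beta k$. Hence $Y_T>\beta k/4$. As $f\le2$ everywhere and $f\le0$ on $[0,\infty)$, more than $\delta k$ of the $X_a$ are negative. □

*Proof of Lemma 1.* Put $T=nk$. The maximizers in (1) define a predictable sequence $z_t$ in the unit ball, whose values span a finite-dimensional space. We must bound the probability that the state $\theta_a=\sum_{t:a_t=a}\sigma_tz_t$ is flagged.

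*Condition (F1).* Fix a set $J$ of more than $\delta k/16$ indices. By Chernoff's bound, it receives fewer than $n|J|/2$ updates with probability at most $e^{-n|J|/8}\le e^{-2k}$. A union bound over $J$ gives $\Pr(\mathrm{F1})\le e^{-k}$.

*Condition (F2).* Convexity of $\cosh\sqrt{\cdot}$ gives

$$\tfrac12\big(\cosh\|\theta+z\|+\cosh\|\theta-z\|\big)\le\cosh\|\theta\|\cosh\|z\|.$$

Hence, as in [20], $\prod_a\cosh(\lambda_a\|\theta_a\|)e^{-\lambda_a^2n_a/2}$ is a supermartingale for every $\lambda\in\mathbb R^k$. Integrating over independent $\lambda_a\sim N(0,1/n)$ yields

$$\mathbb E\prod_a\Big(1+\frac{n_a}n\Big)^{-1/2}\exp\frac{\|\theta_a\|^2}{2(n+n_a)}\le1.$$

Since $\prod_a(1+n_a/n)\le2^k$, we get $\Pr(\mathrm{F2})\le2^{k/2}e^{-3k/2}\le e^{-k}$.

*Condition (F3).* We use a Gaussian change of measure, as in PAC-Bayes margin bounds [11]. Let $\nu=\delta/12$, and let $\xi\sim N(0,\nu^2I/n)$ be an independent Gaussian vector in the span of the possible $z_t$.

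Fix an outcome on which (F2) fails and (F3) holds with witness $w$, which we may take in that span. Cauchy–Schwarz gives $\sum_a\|\theta_a\|\le\sqrt{3k\cdot2nk}\le3k\sqrt n$. Thus $\mathbb E_\xi\sum_a|\xi\cdot\theta_a|\le\delta k/4$. By Markov's inequality, the symmetric set

$$K=\{\xi:\ |\xi\cdot\theta_a|>1\text{ for at most }\delta k/2\text{ indices}\}$$

has probability at least $1/2$. Its symmetry gives

$$\Pr{}_\xi(\xi\in2w+K)\ge e^{-2n\|w\|^2/\nu^2}\Pr{}_\xi(K)\ge\tfrac12e^{-2\varepsilon k/\nu^2}.$$

Put $h_t=\xi\cdot z_t$, so that $X_a=\xi\cdot\theta_a$. If $\xi\in2w+K$, then $X_a<1$ for at most $3\delta k/4$ indices.

Given the pairs $(\sigma_t,a_t)$, each $h_t$ is a centered Gaussian of variance at most $1/n$. Jensen's inequality gives $\mathbb E\exp(\sum_th_t^2/(4k))\le\sqrt2$, so $\Pr(\sum h_t^2>4k^2)\le\sqrt2e^{-k}$. Given $\xi$, the sequence $h_t$ is predictable and Lemma 2 applies. By Fubini's theorem,

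$$\Pr(\text{F3 and not F2})\le2e^{2\varepsilon k/\nu^2}\big(C\ln(2k)e^{-ck}+\sqrt2e^{-k}\big).$$

Take $\varepsilon=c\nu^2/4$. The three probabilities sum to $O(\ln(2k)e^{-ck/2})$, which is at most $e^{-\varepsilon k}$ for large $k$. □

### A.2. Proof of Theorem 1

Write $L=L(\bar u)$. We may assume $\bar u\ne0$, since $L(0)\ge M$. Put $\pi_j=\|u^j\|/\|\bar u\|_{2,1}$. Below, quotients $0/0$ are read as 0. Assume first that $k\ge k_0$.

**The potential does not increase within a period.** On a mistake the new potential is $\min_{y',a}\Psi(y_t,y',a)$. By the choice of $\hat y_t$, this is also at most $\min_{y',a}\Psi(\hat y_t,y',a)$. It is therefore at most

$$\frac1{2k}\sum_a\big(\Psi(y_t,\hat y_t,a)+\Psi(\hat y_t,y_t,a)\big)\le\Psi.$$

The last step uses (1), the identity $\bar z_{y,y'}=-\bar z_{y',y}$, and $\sum_j\mu_j\|z^j_{y,y'}\|^2\le1$. By Lemma 1, the candidates flagged at the end of a period carry at most a fraction $e^{-\varepsilon k}$ of the total weight.

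**Quiet periods.** Call a completed period *quiet* if $\bar u$ has total loss at most $\delta nk/64$ on its mistake rounds. At most $64L/(\delta nk)$ completed periods are not quiet. In a quiet period, at most $\delta k/16$ indices receive updates whose losses total more than $n/4$. An update with loss $\ell$ has $\bar u\cdot\bar z\ge(1-\ell)/2$. So at the end of a quiet period, either (F1) holds or

$$\bar u\cdot\bar\theta_a\ge n/8\quad\text{for all but at most }\delta k/8\text{ indices}.\tag{3}$$

**Case $s\le k$.** Take $d=2s$ and $n=\lceil\max\{256/\delta,\,128D/(\varepsilon k)\}\rceil$. Then $nk=O(D)$.

The vector $\mu_j=\lceil s\pi_j\rceil/(2s)$ is a candidate, and $\sum_j\|u^j\|^2/\mu_j\le2D$. Hence $w=\frac8n(u^j/\sqrt{\mu_j})_j$ has $\|w\|^2\le128D/n^2\le\varepsilon k/n$. Whenever (3) holds, $w$ witnesses (F3) for $S_\mu$. Thus $\mu$ is flagged in every quiet period.

The total weight at most doubles in each period. If $R$ periods are completed and $R'$ of them are quiet, then

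$$\varepsilon kR'\le\ln|\mathcal C_d|+R\ln2.$$

Since $\varepsilon k\ge2$ and $R\le R'+64L/(\delta nk)$, we obtain

$$M\le(R+1)nk\le nk\Big(1+\frac{2\ln|\mathcal C_d|}{\varepsilon k}\Big)+\frac{128L}\delta .$$

As $\ln|\mathcal C_d|\le2s\ln(3eF/(2s))$, this is $O(\Gamma+L)$.

**Case $s>k$.** Here $\Gamma=D\Lambda$ with $\Lambda=\ln(eF/k)\ge1$. Fix $c_1\in(0,1)$ with $c_1(2+\ln(2/c_1))<\varepsilon$, and put $d=\lfloor c_1k/\Lambda\rfloor$. Suppose $d\ge1$, and take

$$n=\lceil C_1D/d\rceil,\qquad C_1=\max\{(384/\delta)^2,\,256/\varepsilon\}.$$

Then $n\ge256/\delta$, $nk=O(\Gamma)$, and

$$\ln|\mathcal C_d|\le d\ln\frac{2eF}d\le\frac{c_1k}\Lambda\Big(\Lambda+\ln\frac{2\Lambda}{c_1}\Big)<\varepsilon k.$$

So $\Psi<1$ throughout, all weights remain 1, and no candidate is ever flagged. In particular (F1) always fails, and (F2) fails for each single kernel.

Suppose some period is quiet. We apply Maurey's sampling argument [21]. Let $\mu\in\mathcal C_d$ be the empirical distribution of $d$ independent draws from $\pi$, and set $v^j=\mu_ju^j/\pi_j$. Then

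$$\mathbb E\bar v=\bar u,\qquad\sum_j\frac{\|v^j\|^2}{\mu_j}\le D,\qquad\operatorname{Var}(\bar v\cdot\bar\theta_a)\le\frac Dd\sum_j\pi_j\|\theta_a^j\|^2.$$

Cauchy–Schwarz with weights $n+n_a$ and the failure of (F2) give

$$\mathbb E\sum_a|(\bar v-\bar u)\cdot\bar\theta_a|\le\sqrt{D/d}\,\sqrt{2nk\cdot3k}\le\frac{\delta nk}{128}.$$

For some draw, therefore, at most $\delta k/8$ terms of this sum exceed $n/16$. For that draw, $w=\frac{16}n(v^j/\sqrt{\mu_j})_j$ has $\|w\|^2\le256D/n^2\le\varepsilon k/n$. By (3) it witnesses (F3) for $S_\mu$, a contradiction. No period is quiet, so $M\le nk+64L/\delta$.

**Remaining cases.** These are $k<k_0$, and $s>k$ with $d=0$. In the latter, $k<\Lambda/c_1$, so $\ln(eF)=\Lambda+\ln k=O(\Lambda)$. In both cases $D\ln(eF)=O(\Gamma)$, and the usual analysis [6, 8] suffices.

Let $q=2\ln(eF)$ and $H=\|\cdot\|_{2,q}^2$. Predict with the weight vector $\nabla H(\bar\theta)$, and add $\bar z_{y_t,\hat y_t}$ to $\bar\theta$ on each mistake. By [10],

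$$H(\bar\theta+\bar z)\le H(\bar\theta)+\nabla H(\bar\theta)\cdot\bar z+qH(\bar z).$$

On a mistake the middle term is nonpositive and $H(\bar z)\le F^{2/q}\le e$. Hence $(M-L)/2\le\bar u\cdot\bar\theta\le\sqrt{eqDM}$, which gives $M\le2L+4eqD$. □

### A.3. Proof of Theorem 2

An instance is a tuple $x=(x^1,\dots,x^F)$ of points in the unit ball of $\ell_2$. Name two of the labels $\pm1$. Set $\phi^j(x,\pm1)=\pm x^j$, and $\phi^j(x,y)=0$ for all other labels. Then $\bar u$ has zero loss whenever $y_t\sum_ju^j\cdot x_t^j\ge1$ for all $t$. The adversary always chooses $y_t\in\{\pm1\}$ different from the prediction.

Two elementary bounds need only one useful kernel. Orthonormal instances force $\lfloor D\rfloor$ mistakes. Scalar instances running through all sign patterns force $\lfloor\log_2F\rfloor$ mistakes. The second bound proves the theorem for $D<320$, so assume $D\ge320$.

Let $r'=\min\{s-1,k\}$ if $s\ge2$, and $r'=1$ if $s=1$. Put

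$$n=\Big\lfloor\frac D{320}\Big\rfloor,\quad\rho=\sqrt{32n},\quad b=\Big\lceil\frac{8k}{r'}\Big\rceil,\quad N=r'b\ge8k,\quad m=\Big\lfloor\frac{r'}{9k}\log_2\frac{F-1}{r'}\Big\rfloor.$$

We will force $mn$ mistakes. Since $r/2\le r'\le r$, we have $m+2\ge\frac r{18k}\ln\frac Fr$. Together with the bound $\lfloor D\rfloor$, this proves the theorem. We may assume $m\ge1$, and we treat $s\ge2$ first.

Following the resisting oracle method [18], we run the learner on provisional data and then replace them by data it cannot tell apart.

**Step 1: the provisional run.** Divide the $T=mn$ rounds into consecutive phases $I_1,\dots,I_m$ of length $n$. On $\mathbb R^N$ use the inner product $\langle v,v'\rangle=\frac1N\sum_lv(l)v'(l)$, with norm $|\cdot|$. Split $[N]$ into $r'$ blocks of size $b$.

Kernel 1 receives the orthonormal instances $x_t^1=e_t$. For each block $B$ and each sign array $\sigma\in\{\pm1\}^{[m]\times B}$, one further kernel receives the scalar

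$$x_t^{(B,\sigma)}=\frac1b\sum_{l\in B}\sigma_i(l)\,g_t(l),\qquad t\in I_i,$$

where $g_t\in[-1,1]^N$ is chosen below. Since $b\le9k/r'$, this uses $r'2^{mb}\le F-1$ kernels. Any others receive zero.

Let $V_t\subseteq\mathbb R^T$ be the span of the vectors stored for kernel 1 after round $t$, with $V_0=\{0\}$. Put $V_t^+=V_{t-1}\oplus\mathbb Re_t$. Then $\dim V_t\le k$ and $V_t\subseteq V_t^+$. By induction,

$$\text{if }\eta\in V_t^+\text{ and }t'<t,\text{ the truncation of }\eta\text{ to its first }t'\text{ entries lies in }V_{t'}.\tag{4}$$

Write $G_i\eta=\sum_{t\in I_i}\eta_tg_t$. During phase $i$ we maintain a vector $\alpha\in[-1,1]^N$ with $|\alpha|\le1/4$, starting from zero.

On round $t$, consider the vectors that are orthogonal to $\alpha$ and to $G_iV_{t-1}$, and that vanish wherever $|\alpha(l)|>1/2$. There are at most $N/4$ such coordinates, so this subspace has dimension at least $3N/4-k-1\ge N/2$. Let $g_t$ be a vertex of its intersection with $[-1,1]^N$. At least $N/2$ entries of $g_t$ are $\pm1$, so $1/2\le|g_t|^2\le1$. Once $y_t$ is chosen, set

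$$\alpha\leftarrow\alpha+\frac{y_t\,g_t}{\rho|g_t|^2},$$

and call the result $\alpha_t$. Only entries of size at most $1/2$ change, each by at most $2/\rho<1/2$. Also $|\alpha|^2$ grows by at most $2/\rho^2=1/(16n)$. Both conditions on $\alpha$ therefore hold throughout the phase.

For $t\in I_i$ and $\eta\in V_t^+$ we have

$$\sum_{t'\in I_i}\eta_{t'}y_{t'}=\rho\langle\alpha_t,G_i\eta\rangle,\qquad|G_h\eta|^2\le\sum_{t'\in I_h}\eta_{t'}^2\quad(h\le i).\tag{5}$$

The identity holds for $\eta=e_t$ by the update rule. It holds for $\eta\in V_{t-1}$ by induction within the phase, since $g_t\perp G_i\eta$. The inequality holds because, by (4), each term of $G_h\eta$ is orthogonal to the sum of the preceding terms.

**Step 2: choosing the useful kernels.** We round the vectors $\alpha_n,\alpha_{2n},\dots$ to signs by the linear dependence method of Bárány and Grinberg [1]. For $i=1,\dots,m$ we construct an array $\zeta^{(i)}=(\zeta^{(i)}_1,\dots,\zeta_i^{(i)})\in[-1,1]^{i\times N}$ satisfying

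$$\sum_{t\le in}\eta_ty_t=\rho\sum_{h\le i}\langle\zeta_h^{(i)},G_h\eta\rangle\qquad\text{for all }\eta\in V_{in}.\tag{6}$$

Let $\zeta^{(0)}$ be empty. Consider the polytope of arrays in the cube that satisfy (6) and keep every entry already equal to $\pm1$ in $\zeta^{(i-1)}$. By (4) and (5) it contains $(\zeta^{(i-1)},\alpha_{in})$. Let $\zeta^{(i)}$ be one of its vertices. Since (6) amounts to at most $k$ equations, at most $k$ entries of $\zeta^{(i)}$ lie in $(-1,1)$.

Round $\zeta^{(m)}$ arbitrarily to a sign array $\sigma$, keeping its $\pm1$ entries. For every $i$, the first $i$ rows of $\sigma$ differ from $\zeta^{(i)}$ in at most $k$ entries. Define the residuals

$$\omega_t=y_t-\rho\langle\sigma_i,g_t\rangle,\qquad t\in I_i.$$

For $t\in I_i$ and $\eta\in V_t^+$, equations (4)–(6) give

$$\eta\cdot\omega=\rho\sum_{h<i}\langle\zeta_h^{(i-1)}-\sigma_h,G_h\eta\rangle+\rho\langle\alpha_t-\sigma_i,G_i\eta\rangle.$$

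By Cauchy–Schwarz and (5),

$$|\eta\cdot\omega|\le\rho\Big(\sqrt{4k/N}+\tfrac54\Big)\|\eta\|\le2\rho\|\eta\|.\tag{7}$$

**Step 3: hiding the residuals in kernel 1.** By (7), the quadratic form

$$Q(\eta)=\|\eta\|^2-\frac{(\eta\cdot\omega)^2}{4\rho^2}$$

is positive semidefinite on each $V_t^+$. As in matrix completion [7], we construct vectors $v_1,\dots,v_T$ such that $\|\sum_{t'}\eta_{t'}v_{t'}\|^2=Q(\eta)$ on every $V_t^+$.

Suppose $v_1,\dots,v_{t-1}$ have been chosen, so that this identity holds on $V_{t-1}$. Since $Q$ is semidefinite on $V_t^+$, we can write $e_t=\eta^0+\eta^1$, where $\eta^0\in V_{t-1}$ and $\eta^1$ is $Q$-orthogonal to $V_{t-1}$. Let $v_t$ be $\sum_{t'}\eta^0_{t'}v_{t'}$ plus a vector of length $\sqrt{Q(\eta^1)}$ orthogonal to all earlier $v_{t'}$. The identity then holds on $V_t^+$.

Now replace the instances of kernel 1 by

$$x_t^1=\Big(\frac{\omega_t}{2\rho},\,v_t\Big).$$

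For $\eta\in V_t^+$ we have $\|\sum_{t'}\eta_{t'}x^1_{t'}\|=\|\eta\|$. In particular $\|x_t^1\|=1$. By polarization and induction on $t$, the learner sees the same Gram matrices and makes the same choices as in the provisional run. It errs on all $mn$ rounds.

Let $u^1=(2\rho,0)$, and put weight $\rho/r'$ on each of the $r'$ kernels $(B,\sigma|_B)$. For $t\in I_i$,

$$\sum_ju^j\cdot x_t^j=\omega_t+\rho\langle\sigma_i,g_t\rangle=y_t.$$

This target has $r'+1\le s$ nonzero blocks and $\|\bar u\|_{2,1}^2=9\rho^2=288n\le D$.

**Step 4: one useful kernel and a shared learner.** Take $r'=1$ and repeat the construction, giving each kernel $j\ge2$ the instance $(x_t^j,x_t^1)/\sqrt2$ in both runs. A shared learner uses in every kernel the coefficient vectors that it uses in kernel 1. So the replacement in Step 3 again preserves all observed Gram matrices. The single block $\sqrt2\,(\rho,u^1)$, placed on the kernel indexed by $\sigma$, has zero loss. Its squared norm is $10\rho^2=320n\le D$. □
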